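\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\tool}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\act}[1]{\mathtt{#1}}

\title{Which Tools Make a Finite-Precision Recurrent Model\\ Turing Complete?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-precision recurrent model gains no expressivity from a
finite-state tool and becomes Turing complete with a read/write tape. We
classify the tools in between. The model is a finite-state controller that
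keeps a fixed number of sessions of an arbitrary tool, can restart them,
and can ask whether two of them are in the same state. First, we prove a
zero--one law for controllers that sample fair bits. A tool with finitely
many states yields only regular languages, while four sessions of
\emph{any} tool with infinitely many states yield every partial computable
function with bounded error. The controller need not know what the
commands do. Second, a controller whose size is independent of $N$ can use
$k+6$ sessions of any $N$-state tool as $k$ counters of range $N$. Each
further session is therefore worth $\log_2N$ bits, which is the cost of
internalizing it. Third, snapshots can replace state comparison if the
sampling temperature is lowered with the input length, and this gives a
zero--one law for black-box tools. With neither comparison nor snapshots
the law fails. Fourth, greedy controllers with snapshots are Turing
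complete exactly when they can print one sequence that is not ultimately
periodic. For a computable tool built from Grigorchuk's group, sampling is
Turing complete while greedy decoding decides no nonregular unary
language. We make no claim of efficient running time.
\end{abstract}

\noindent\textbf{Keywords:} expressivity; tool use; state-space models;
Turing completeness; sampling; probabilistic automata; torsion groups

\section{Introduction}\label{sec:intro}

A recurrent model with finite precision has finitely many internal states.
When it acts as an agent, any unbounded memory it uses must live in its
tools. Most tools were not designed for this purpose: their commands may
be irreversible, and their replies may say little about their state. This
leads to the following question:
\begin{center}
\emph{What must a tool be like for a finite-precision model to compute
with it,\\ and how much memory can the model draw from it?}
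\end{center}

\citet{zubic2026tools} settle the two extremes. A tool with a finite
memory set $M$ can be absorbed into the model for $\log_2|M|+O(1)$ bits,
and a tape makes the model Turing complete. They leave open an
if-and-only-if classification of infinite-state tools, naming counters,
stacks and write-only stores as candidates for intermediate power. They
also list stochastic controllers and concurrent tools among their further
directions.

With a single session, counters, stacks and tapes give the familiar
hierarchy of automata. That hierarchy disappears when a tool can be opened
twice, since two counters are universal \citep{minsky1967}. We show that
this collapse extends to \emph{all} tools, provided that the model samples
and can compare sessions. The only property of a tool that then matters
for Turing completeness is whether it has infinitely many states.

\paragraph{Our model.}
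A tool is an arbitrary deterministic transition system with finitely many
commands and replies. A finite-state controller runs a fixed number of
independent sessions of it and may restart any of them. We consider two
further operations on sessions. A \emph{comparison} returns one bit,
telling whether two sessions are in the same state, as when an agent
compares the digests of two working directories. A \emph{snapshot} copies
one session into another and reveals nothing. Sessions and these
operations are additions to the model of \citet{zubic2026tools}. We also
allow tool calls between input symbols, because an arbitrary tool has no
way of being preloaded with the input.

\paragraph{Contributions.}
Our results are listed in Table~\ref{tab:summary}.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Every infinite-state tool is Turing complete.}
With comparison and fair bits, four sessions of any infinite-state tool
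simulate any Turing machine, with error at most $\eps$ over the entire run
(Theorem~\ref{thm:main}). One controller works for all such tools with a
given command set. The languages decidable with a tool are thus either
exactly the regular ones or exactly those decidable with the tool as an
oracle (Corollary~\ref{cor:law}).
\item \textbf{Every $N$-state tool is worth $\log_2N$ bits per session.}
After an overhead of six sessions, a controller whose size does not depend
on $N$ can use each session as a counter with $N$ values
(Theorem~\ref{thm:capacity}). This is a converse to the internalization
bound that holds for every finite tool (Corollary~\ref{cor:reverse}).
\item \textbf{A zero--one law for black-box tools.}
With snapshots in place of comparison, a tool with infinitely many
observable behaviors gives every total computable function at low enough
temperature, and any other tool gives only regular languages
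(Theorem~\ref{thm:cold}). With neither operation, tools of intermediate
power exist (Proposition~\ref{prop:oneshot}).
\item \textbf{Greedy decoding has a different classification.}
Deterministic controllers with snapshots are Turing complete if and only
if one of them prints a sequence that is not ultimately periodic
(Theorem~\ref{thm:greedy}). When the tool is a group, sampling is Turing
complete if and only if the group is infinite, and greedy decoding if and
only if it has an element of infinite order (Theorem~\ref{thm:groups}).
Among groups, the two therefore differ exactly on the counterexamples to
the general Burnside problem.
\end{enumerate}

The difficulty is that an arbitrary tool has no evident way to hold a
number. Commands may have no inverse, repeating any fixed word may lead
into a cycle, and a state may be reached by words of many lengths. We store
$n$ as \emph{any} state at distance $n$ from the initial state. The
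probability that a random walk stops at that state determines $n$ only up
to a constant factor. The main idea is to use this rare event as the coin
that keeps a \emph{second} walk going. Each step of the second walk is then
so unlikely that the length of a shortest path outweighs the number of
such paths, and distances can be compared exactly.

\paragraph{Roadmap.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:limits} two
limitations. Section~\ref{sec:race} develops the comparison of distances,
which is applied to infinite tools in Section~\ref{sec:main} and to finite
tools in Section~\ref{sec:capacity}. Section~\ref{sec:cold} treats
black-box tools and Section~\ref{sec:greedy} greedy controllers. One lemma
on torsion groups is proved in the appendix.

\begin{table}[htbp]
\centering\small
\caption{Summary of results. Sessions can be restarted in every row. The
controller has finitely many states, and their number depends on neither
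the input nor the number of tool states.}\label{tab:summary}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Tool & Decoding & Interface & Power & Where\\
\midrule
finitely many states & any & any & regular & Prop.~\ref{prop:finite}\\
infinitely many states & fair bits & comparison & Turing complete & Thm.~\ref{thm:main}\\
$N$ states & fair bits & comparison & $\log_2N$ bits per session & Thm.~\ref{thm:capacity}\\
infinitely many behaviors & low temp. & snapshot & all total computable & Thm.~\ref{thm:cold}\\
one-shot query & any & bare & not Turing complete & Prop.~\ref{prop:oneshot}\\
prints an aperiodic word & greedy & snapshot & Turing complete & Thm.~\ref{thm:greedy}\\
infinite torsion group & greedy & full & not Turing complete & Thm.~\ref{thm:groups}\\
infinite torsion group & fair bits & snapshot & Turing complete & Thm.~\ref{thm:groups}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

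\paragraph{Tool-augmented sequence models.}
\citet{malach2025} show that state-space models (SSMs) with an interactive
read/write memory can simulate Turing machines and generalize in length.
\citet{zubic2026tools} give the finite-state and tape theorems from which
we start. \citet{qiao2026} prove Turing completeness for Transformer agents
with a memory module. \citet{he2026} do so for a controller that tests
coincidences between clock readings and stores records under those
readings. Each of these universality results uses a memory built for the
simulation. Here the tool is arbitrary.

\paragraph{Universality from arbitrary storage.}
The closest zero--one law that we know is due to \citet{zetzsche2017}:
Boolean operations and rational transductions generate the arithmetical
hierarchy from any nonregular language. They use Myhill--Nerode classes as
counter values, as we do in Section~\ref{sec:cold}. Their construction
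nests complementation and projection, that is, unbounded quantifiers, and
does not give a machine that can be run. Without complementation,
\citet{ginsburg1973} find both nonregular languages that generate all
recursively enumerable languages and ones that do not.

\paragraph{Probabilistic finite control.}
Comparing two numbers by racing events of exponentially small probability
is the idea of \citet{freivalds1981}. \citet{condon1989} use it to verify
counter computations. In both works the numbers are presented in unary.
\citet{soloveichik2008} slow a stochastic register machine progressively,
so that its errors are summable. We use both ideas. Our addition is the
nested walk of Section~\ref{sec:race}, which produces exact numbers in an
unknown transition system. The use of very small transition probabilities
in a finite-memory device, as in Section~\ref{sec:cold}, goes back to
\citet{hellman1970}.

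\paragraph{Automata on graphs and groups.}
With both comparison and snapshots, our controller is essentially a jumping
automaton \citep{cook1980} on the state graph of the tool. Cook and Rackoff
show that deterministic jumping automata are trapped in groups of small
exponent. Infinite torsion groups serve a similar purpose in
\citet{stolboushkin1983} and \citet{salo2017}, and our
Lemma~\ref{lem:torsion} adapts this known argument. On the positive side,
\citet{hofmann2013} order several families of Cayley graphs with
nondeterministic jumping automata. \citet{disser2019} use pebble positions
as memory and explore undirected $N$-vertex graphs deterministically with
$\Theta(\log\log N)$ pebbles. The proof of Theorem~\ref{thm:capacity}
orders the reachable vertices of every finite directed graph of bounded
out-degree with constantly many pebbles and states. It pays for this with
two-sided error and a large running time.

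\section{A controller with several tool sessions}\label{sec:model}

All logarithms are to base two.

\begin{definition}[Tool]\label{def:tool}
A tool is a tuple $\tool=(M,m_0,D,R,\mathrm{Step})$ with a set of states
$M$, an initial state $m_0$, finite nonempty sets of commands $D$ and
replies $R$, and a map $\mathrm{Step}:M\times D\to M\times R$. We write
$p\cdot w$ for the state reached from $p$ by the word $w\in D^*$, and we
assume that every state is reachable from $m_0$.
\end{definition}

The map $\mathrm{Step}$ need not be computable. Let $\dist(p,q)$ be the
least length of a word $w$ with $p\cdot w=q$, or $\infty$ if there is none.
The \emph{depth} of $q$ is $|q|=\dist(m_0,q)$. Each depth holds finitely
many states, and a shortest path visits every smaller depth. Hence, if $M$
is infinite, every natural number is the depth of some state.

Two states are \emph{indistinguishable} if every command word produces the
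same replies from both. The equivalence classes are the \emph{behaviors} of
the tool. Commands preserve indistinguishability, so the behaviors are the
states of a quotient tool $\overline\tool$.

\begin{definition}[Controller]\label{def:controller}
A $k$-session controller has a finite state set $S$ with an initial state.
It operates $k$ sessions of a tool, each of which starts in $m_0$. Every
controller state specifies one of the actions below. The next state is a
function of the current state and of the value that the action returns.
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item $\act{in}$ returns the next input symbol, or $\dashv$ once the input
is exhausted;
\item $\act{out}(a)$ prints $a$, and $\act{halt}$ ends the run;
\item $\act{flip}$ returns a fresh fair bit;
\item $\act{call}(i,d)$ sends command $d$ to session $i$ and returns the
reply;
\item $\act{restart}(i)$ puts session $i$ in state $m_0$;
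\item $\act{same}(i,j)$ returns whether sessions $i$ and $j$ are in the
same state;
\item $\act{copy}(i,j)$ puts session $j$ in the state of session $i$.
\end{itemize}
The \emph{bare} interface omits $\act{same}$ and $\act{copy}$. The
\emph{comparison} interface includes $\act{same}$, the \emph{snapshot}
interface includes $\act{copy}$, and the \emph{full} interface includes
both. A \emph{sampling} controller may use $\act{flip}$, and a
\emph{greedy} controller may not.
\end{definition}

A \emph{configuration} consists of the controller state and the $k$ session
states. A controller \emph{computes} a partial function $f$ with error
$\eps\le1/3$ if, on every input $x$, the following has probability at least
$1-\eps$: it halts with output $f(x)$ when $f(x)$ is defined, and it runs
forever otherwise. The default error is $1/3$. To \emph{decide} a language
is to compute its characteristic function. We may assume that a decider
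reads $\dashv$ before it prints, since it can hold its verdict in its
state. A class of controllers is \emph{Turing complete} with $\tool$ if it
computes every partial computable function.

\paragraph{Example (a write-only store).}
Let $M=\bits^*$, let the commands append $0$ or $1$, and let every reply be
$\act{ok}$. This tool has infinitely many states but only one behavior.
Under the snapshot interface it is useless. Under the comparison interface
it is covered by Theorem~\ref{thm:main}.

\paragraph{Counter programs.}
A counter program is a deterministic finite control with the actions
$\act{in}$, $\act{out}$ and $\act{halt}$ and with finitely many counters,
initially zero. A \emph{counter instruction} increments or decrements a
counter. Decrementing zero leaves the counter unchanged and is reported to
the control. For counters \emph{of range $N$}, incrementing $N-1$ is
treated in the same way. We use the theorem of \citet[Ch.~14]{minsky1967}:
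the partial function of a Turing machine with states $Q$ and tape alphabet
$\Gamma$ is computed by a program with two unbounded counters. The standard
construction gives $\mathrm{poly}(|Q|,|\Gamma|)$ control states.

\paragraph{Resource accounting.}
As in \citet{zubic2026tools}, the recurrent memory of a controller is
$\lceil\log|S|\rceil$ bits, and running time is not charged. We also report
the number of sessions.

\begin{remark}[Realization by an SSM]
The one-hot construction of \citet{zubic2026tools} applies to every
controller in this paper. Encode state $s$ by the basis vector $e_s$. For
each returned value $\omega$, let $A_\omega$ be the $\bits$ matrix that
sends $e_s$ to the vector of the next state. Then $h\mapsto A_\omega h$ is
a one-layer selective SSM of dimension $|S|$ with the same actions. A
$\act{flip}$ is a readout that is uniform on two tokens, with the sampled
token fed back.
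\end{remark}

\section{Finite-state tools and the bare interface fall short}\label{sec:limits}

Sampling and session operations do not make a finite-state tool universal.
Part~(i) below is the packing argument of \citet{rabin1963}. Part~(ii)
measures memory by the task of printing a word backward.

\begin{proposition}[Finite-state tools]\label{prop:finite}
Let a sampling controller with state set $S$ use $k$ sessions of an
$N$-state tool, under any interface.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If it decides a language $L$, then $L$ is regular.
\item If it reverses each $x\in\bits^n$ with probability at least $2/3$,
then $2^n\le6|S|N^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are $m=|S|N^k$ configurations.

\emph{Proof of (i).} Let $\mu_u\in\mathbb R^m$ be the subprobability
distribution of the configuration just after the prefix $u$ has been read.
The probability of accepting $uv$ is $\langle\mu_u,g_v\rangle$, where
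$g_v\in[0,1]^m$ depends only on $v$. If exactly one of $uv$ and $u'v$ is in
$L$, then $\|\mu_u-\mu_{u'}\|_1\ge1/3$. By volume, the unit $\ell_1$ ball
contains at most $7^m$ points that are pairwise this far apart. So $L$ has
at most $7^m$ Myhill--Nerode classes.

\emph{Proof of (ii).} Let $n\ge1$ and let $x$ be uniform. A symbol printed
before $x_n$ is read is independent of $x_n$, so runs that print so early
contribute at most $1/2$ to the success probability. The remaining runs
contribute at least $1/6$. Let $P_\kappa(y)$ be the probability of printing
$y$ and halting, starting from configuration $\kappa$ with the input
exhausted. Conditioning on the configuration just after $x_n$ is read gives
\[
\frac{2^n}{6}\le\sum_{y\in\bits^n}\sum_\kappa P_\kappa(y)\le m.\qedhere
\]
\end{proof}

Under the bare interface, infinitely many states or behaviors are not
enough. For $L\subseteq\bits^*$, the \emph{one-shot tool} $\tool_L$ has
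commands $0$, $1$ and $\act{submit}$. Its state is the word $w$ typed so
far. The command $\act{submit}$ reports whether $w\in L$ and moves to an
absorbing state. All other replies are $\act{ok}$. If $L$ is not regular,
then $\tool_L$ has infinitely many behaviors.

\begin{proposition}[Intermediate power]\label{prop:oneshot}
Under the bare interface, a greedy controller decides $L$ with $\tool_L$,
but no sampling controller computes word reversal with $\tool_L$.
\end{proposition}

\begin{proof}
To decide $L$, forward the input and submit it. For the second claim,
consider a run from the moment just after $x_n$ is read. Until its next
restart, a session replies $\act{ok}$ to everything except possibly the
first $\act{submit}$, which has one of three replies. After a restart, its
replies depend only on the later commands. The rest of the run is therefore
determined by the future random bits, the current controller state, and one
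of $3^k$ reply patterns. In the proof of
Proposition~\ref{prop:finite}(ii), let $\kappa$ range over pairs of a state
and a pattern. A union bound over $\kappa$ gives $2^n\le6|S|3^k$, which
fails for large $n$.
\end{proof}

\section{Random walks compare distances exactly}\label{sec:race}

Sections~\ref{sec:race} to~\ref{sec:capacity} concern sampling controllers
with the comparison interface. Let $\sigma$ be the least power of two with
$\sigma\ge\max\{2,|D|\}$, and put $\Lambda=4\sigma$. List the commands in a
table of length $\sigma$, with repetitions if needed. A \emph{random
command} is a uniform entry of this table, chosen with $\log\sigma$ flips.

A \emph{coin of bias $\gamma$} is a subroutine that halts almost surely and
returns heads with probability $\gamma$, independently of the past. A
\emph{$\gamma$-walk from $p$} starts with a scratch session in state $p$
and tosses such a coin repeatedly. It sends a random command after each
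head and stops at the first tail. Let $\pi_\gamma(p,q)$ be the probability
that it stops in $q$. If $0<\gamma\le1/2$ and $\dist(p,q)=n<\infty$, then
\begin{equation}\label{eq:walk}
\tfrac12(\gamma/\sigma)^n\le\pi_\gamma(p,q)\le\gamma^n.
\end{equation}
For the lower bound, the walk may spell one fixed shortest word and stop.
For the upper bound, it must take at least $n$ steps. If
$\dist(p,q)=\infty$, then $\pi_\gamma(p,q)=0$.

A \emph{sample} is the endpoint of a $\frac12$-walk from $m_0$.
By~\eqref{eq:walk},
\begin{equation}\label{eq:sample}
\Pr[\text{a sample equals }q]\ge\Lambda^{-n}
\qquad\text{whenever }n\ge\max\{1,|q|\}.
\end{equation}
In particular, $\act{copy}(i,j)$ can be emulated without error: sample into
session $j$ until $\act{same}(i,j)$ holds.

\begin{lemma}[Slow coin]\label{lem:coin}
Let $K\ge1$ be a constant. Suppose that a session holds the state $z$, and
put $r=|z|+1$. With one scratch session, the controller can toss a coin
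whose bias $\beta_K$ satisfies
\[
\Lambda^{-Kr}\le\beta_K\le2^{-Kr}.
\]
\end{lemma}

\begin{proof}
Return heads if $K$ flips all return $1$ and $K$ independent samples all
equal $z$. Then $\beta_K=\bigl(\frac12\pi_{1/2}(m_0,z)\bigr)^K$.
By~\eqref{eq:walk}, the base is at most $2^{-r}$ and at least
$\frac14(2\sigma)^{-(r-1)}\ge\Lambda^{-r}$.
\end{proof}

A \emph{term} is a quantity $X=a\dist(p,q)+b$, where the
\emph{coefficient} $a\ge1$ and the offset $b\ge0$ are integer constants.
The state $q$ is held in a session. The state $p$ is $m_0$, or is held in a
session, or results from a held state by one given command. In each case
the controller can bring a scratch session to $p$.

\begin{lemma}[Race]\label{lem:race}
Let $X$ and $Y$ be terms with coefficients at most $A$ and with
$\min\{X,Y\}<\infty$. Given a coin of bias $0<\beta\le1/2$ and one further
scratch session, the controller can test whether $X<Y$ with error
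probability at most
\[
2^A\,\sigma^{\min\{X,Y\}}\,\beta.
\]
The test halts almost surely and changes only scratch sessions.
\end{lemma}

\begin{proof}
Two tosses give a coin of bias $\gamma=\beta^2$. A \emph{trial} for
$X=a\dist(p,q)+b$ consists of $a$ independent $\gamma$-walks from $p$ and
$b$ tosses of the $\gamma$-coin. It succeeds if all the walks stop in $q$
and all the tosses are heads. Its success probability $P_X$ is zero if
$X=\infty$. Otherwise~\eqref{eq:walk} gives
\[
2^{-A}\sigma^{-X}\gamma^X\le P_X\le\gamma^X.
\]
The same holds for $Y$.

Repeat the following round. Run a trial for $X$ and toss the $\beta$-coin,
and answer yes if the trial succeeds and the toss is heads. Otherwise run a
trial for $Y$, and answer no if it succeeds.

Put $U=\beta P_X$ and $V=P_Y$. A round gives an answer with probability
$U+V-UV\ge\max\{U,V\}>0$, so the test halts almost surely. If $X<Y$, then
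$Y\ge X+1$, and the probability of answering no is at most
\[
\frac VU\le\frac{\gamma^{X+1}}{\beta\,2^{-A}\sigma^{-X}\gamma^X}
=2^A\sigma^X\beta.
\]
If $X\ge Y$, the probability of answering yes is at most
\[
\frac UV\le\frac{\beta\gamma^Y}{2^{-A}\sigma^{-Y}\gamma^Y}
=2^A\sigma^Y\beta.\qedhere
\]
\end{proof}

The factor $\sigma^{\min\{X,Y\}}$ reflects the unknown number of shortest
paths, and a coin of fixed bias cannot offset it. The slow coin does offset
it for all distances up to a constant multiple of $|z|$. A stored state
therefore supplies the coin needed to measure its own depth.

\section{Every infinite-state tool yields Turing completeness}\label{sec:main}

\begin{theorem}[Four sessions of any infinite-state tool suffice]\label{thm:main}
Let $T$ be a Turing machine with states $Q$ and tape alphabet $\Gamma$, let
$D$ be a finite command set, and let $0<\eps\le1/3$. There is a
four-session sampling controller with the comparison interface that
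computes the partial function of $T$ with error $\eps$, with every
infinite-state tool whose command set is $D$. It ignores all replies of the
tool, and its recurrent memory is
\[
O\bigl(\log|Q|+\log|\Gamma|+\log|D|+\log\log(1/\eps)\bigr)\ \text{bits}.
\]
\end{theorem}

\begin{proof}
Let $P$ be a two-counter program for $T$. The controller keeps the control
state of $P$ and performs the input, output and halting actions of $P$
directly. Put
\[
K=\lceil30\log\Lambda+\log(12/\eps)\rceil,
\qquad
\theta=\Lambda^{30}2^{-K}\le\eps/12.
\]

\emph{Encoding.} One session holds a state $z$ and one holds a candidate
$y$. The other two are the scratch sessions of Lemmas~\ref{lem:coin}
and~\ref{lem:race}. If the counters of $P$ are $v_1,v_2$ after $t$ counter
instructions, we maintain
\begin{equation}\label{eq:code}
|z|=2^{v_1}3^{v_2}5^t.
\end{equation}
Initially we need $|z|=1$. Restart the session and send one random command,
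and repeat this until the result differs from a restarted scratch session.
Since $M$ is infinite, some command leaves $m_0$, so this halts almost
surely.

\emph{Scaling.} Write $n=|z|\ge1$. For $a\in\{5,10,15\}$ and
$b\in\{1,2,3\}$, the subroutine $\mathrm{Scale}(a,b)$ looks for a state of
depth $\lfloor an/b\rfloor$. It repeatedly samples $y$ and runs the two
races
\[
a|z|<b|y|
\qquad\text{and}\qquad
a|z|<b|y|+b,
\]
until the first answers no and the second answers yes. It then runs the
race $b|y|<a|z|$. If all answers are correct, then
$|y|=\lfloor an/b\rfloor$, and the last answer is no exactly when $b$
divides $an$.

All races use the slow coin $\beta_K$ of $z$. In each race the coefficients
are at most $15$ and one term is at most $15n$. Whatever the candidate, the
race therefore errs with probability at most
\[
2^{15}\sigma^{15n}2^{-K(n+1)}\le e_n:=\Lambda^{15n}2^{-Kn}.
\]
A state of depth $\lfloor an/b\rfloor\le15n$ exists because $M$ is
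infinite. By~\eqref{eq:sample}, each sample has this depth with probability
at least $h=\Lambda^{-15n}$. The loop reaches round $j$ without an earlier
error only if the first $j-1$ samples all have the wrong depth. The
probability that any race in the subroutine errs is thus at most
\[
\sum_{j\ge1}(1-h)^{j-1}\,2e_n+e_n\le\frac{3e_n}{h}=3\theta^n.
\]
Almost surely, if no race errs, the subroutine halts.

\emph{Instructions.} Let $\ell\in\{2,3\}$ be the prime of the counter
concerned. For an increment, call $\mathrm{Scale}(5\ell,1)$. For a
decrement, call $\mathrm{Scale}(5,\ell)$. If this reports that $\ell$ does
not divide $5n$, then the counter is zero, and we call
$\mathrm{Scale}(5,1)$ to replace the candidate. In every case the sessions
of $y$ and $z$ then exchange roles, which takes one bit of control. This
restores~\eqref{eq:code}, except with probability $6\theta^n$.

\emph{Total error.} Each correctly executed instruction multiplies $n$ by
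at least $5/3$. The values of $n$ along the correct run are therefore
distinct positive integers. Whether that run is finite or infinite, the
probability of ever leaving it is at most
\[
\sum_{n\ge1}6\theta^n\le12\theta\le\eps.
\]

\emph{Size.} The subroutines are nested to constant depth. Their local
variables are a command index, loop indices of size $O(K)$, and flags. The
number of controller states is thus
$\mathrm{poly}(|Q|,|\Gamma|,\sigma,K)$, which gives the stated memory. The
construction refers to the tool only through $D$.
\end{proof}

The \emph{diagram} of a tool is the oracle that, given $u,v\in D^*$,
returns the replies to $u$ from $m_0$ and says whether
$m_0\cdot u=m_0\cdot v$.

\begin{corollary}[Zero--one law]\label{cor:law}
Consider sampling controllers with the comparison interface and any finite
number of sessions of a tool $\tool$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
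\item If $\tool$ has finitely many states, they decide exactly the regular
languages.
\item Otherwise they compute exactly the partial functions that are
computable relative to the diagram of $\tool$. Six sessions suffice for
all of these.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(i) follows from Proposition~\ref{prop:finite}. For~(ii), simulate an
oracle Turing machine by a two-counter program, and that program as in
Theorem~\ref{thm:main}. To answer a query $(u,v)$, restart two further
sessions, send $u$ and $v$ to them, and compare them. Conversely, with the
diagram one can enumerate the halting runs of a controller on $x$ together
with their probabilities. Output the first word whose accumulated
probability exceeds $1/2$. This word is $f(x)$ when $f(x)$ is defined, and
there is no such word otherwise.
\end{proof}

\begin{remark}[Stochastic tools]
Theorem~\ref{thm:main} extends to tools whose next state is drawn afresh at
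each call, from a distribution that depends on the state and the command.
Assume that all nonzero transition probabilities are at least a known
constant $1/c$, and measure distance along transitions of positive
probability. Branching is finite, and~\eqref{eq:walk} holds with $c\sigma$
in place of $\sigma$. The proof goes through with this substitution in all
estimates.
\end{remark}

\section{Every $N$-state tool provides $\log N$ bits per session}\label{sec:capacity}

Depth alone makes poor use of a finite tool, since $N$ states may have only
$O(\log N)$ different depths. To use all the states, we derive a linear
order on them from distances.

\begin{theorem}[Sessions as counters]\label{thm:capacity}
Fix a command set $D$, a program $P$ with $k$ counters, an integer $c\ge1$,
and $0<\eps\le1/3$. There is a sampling controller with $k+6$ sessions and
the comparison interface that has the following property. For every $N$,
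every $N$-state tool with command set $D$, and every input, with
probability at least $1-\eps$ it reproduces the run of $P$ with counters of
range $N$, for as long as that run has made at most $N^c$ counter
instructions.
\end{theorem}

\begin{proof}
Put $\delta=\eps/7$. Choose an integer $J$, and then an integer $K$, such
that
\begin{equation}\label{eq:JK}
\Lambda^{c+1}2^{-J}\le\delta,
\qquad
\Lambda^{J+c+2}2^{-K}\le\delta.
\end{equation}
There is one session for each counter. Four more hold a state $z$, a
candidate $y$, a recorded candidate $y^*$ and a path position $u$. The last
two are scratch sessions. Write $r=|z|+1$. All races use the slow coin
$\beta_K$ of $z$.

\emph{Scans.} A \emph{scan} proceeds in rounds. Each round samples $y$,
runs a test on it, possibly records it in $y^*$, and tosses the slow coin
$\beta_J$ of $z$. The scan ends at the first head. Its expected number of
rounds is $1/\beta_J\le\Lambda^{Jr}$. By~\eqref{eq:sample}, it ends without
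sampling a given state of depth at most $r$ with probability at most
\[
\sum_{j\ge1}(1-\Lambda^{-r})^j\beta_J\le\Lambda^r\beta_J\le(\Lambda2^{-J})^r.
\]
Suppose that the test in each round errs with conditional probability at
most $e$. Then the probability that the scan misses the given state or
contains an error is at most
\begin{equation}\label{eq:scan}
(\Lambda2^{-J})^r+\Lambda^{Jr}e.
\end{equation}

\emph{Step 1: finding a deepest state.} Start with $z=m_0$. Run a scan that
records any candidate passing the race $|z|<|y|$. If a candidate was
recorded, copy it to $z$ and repeat. Otherwise finish this step.

By Lemma~\ref{lem:race}, we may take
$e=2\sigma^r2^{-Kr}\le\Lambda^r2^{-Kr}$. If some state is deeper than $z$,
then some state has depth exactly $r$. By~\eqref{eq:JK}
and~\eqref{eq:scan}, except with probability $2\delta^r$, the scan finds a
deeper state or correctly reports that there is none. Each successful
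repetition increases $r$. Hence Step~1 fails with probability at most
$\sum_{r\ge1}2\delta^r\le4\delta$.

From now on $z$ is fixed, and all depths are less than $r$. In particular,
\begin{equation}\label{eq:N}
N\le1+\sigma+\dots+\sigma^{r-1}\le\Lambda^r.
\end{equation}

\emph{Step 2: ordering the states.} Fix an order on $D$. The \emph{name} of
a state $p$ is the lexicographically least among the shortest words from
$m_0$ to $p$. Write $p\prec q$ if the name of $p$ precedes that of $q$ in
dictionary order, where a proper prefix comes first. This is a linear order
on $M$ with least element $m_0$.

Let $w$ be a prefix of the name of $p$, and let $u=m_0\cdot w$. The
shortest words to $p$ that extend $w$ are exactly the words $ww'$ with $w'$
a shortest word from $u$ to $p$. So $u=p$ if and only if $w$ is the whole
name. If $u\ne p$, the next letter of the name is the least $d\in D$ with
\begin{equation}\label{eq:next}
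\dist(u\cdot d,p)<\dist(u,p).
\end{equation}
This is a race between terms with coefficient $1$, and its right side is
less than $r$.

To test $p\prec q$, set $u=m_0$ and repeat the following.
\begin{enumerate}[label=(\arabic*),leftmargin=2.5em,itemsep=0pt]
\item If $u=q$, answer no. Otherwise, if $u=p$, answer yes.
\item Find the next letters of both names by~\eqref{eq:next}. If they
differ, answer according to their order.
\item Send the common letter to the session of $u$.
\end{enumerate}
If no command passes~\eqref{eq:next}, a race has erred, and the answer may
be arbitrary. Without errors the test is correct and uses at most
$2\sigma r$ races. Its error probability is therefore at most
\[
2\sigma r\cdot2\sigma^r2^{-Kr}\le\Lambda^{2r}2^{-Kr}.
\]

\emph{Step 3: counting.} Represent $j\in\{0,\dots,N-1\}$ by the state with
exactly $j$ predecessors under $\prec$. Zero is represented by $m_0$. To
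increment a counter that holds $p$, run a scan that records $y$ whenever
$p\prec y$ and either nothing has been recorded or $y\prec y^*$. At the
end, copy $y^*$ to the counter, or report an overflow if nothing was
recorded. The outcome is correct if no order test errs and the successor of
$p$, when it exists, is sampled. A decrement is the same with the order
reversed.

Each round has at most two order tests, so~\eqref{eq:scan} applies with
$e=2\Lambda^{2r}2^{-Kr}$. By~\eqref{eq:N} and~\eqref{eq:JK}, the
probability that one of the first $N^c$ instructions fails is at most
\[
\Lambda^{cr}\Bigl((\Lambda2^{-J})^r+2(\Lambda^{J+2}2^{-K})^r\Bigr)
\le3\delta^r\le3\delta.
\]
Together with Step~1, the error is at most $7\delta=\eps$.
\end{proof}

\begin{corollary}[The internalization cost is tight for every tool]\label{cor:reverse}
Fix $D$ and $k\ge8$. There is one $k$-session sampling controller with the
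comparison interface that, with any tool on $D$ having $N\ge4$ states,
reverses each binary word of length at most
\[
(k-7)(\lfloor\log N\rfloor-1)
\]
with probability at least $2/3$. No $k$-session controller with state set
$S$ does so for all words of a length greater than $k\log N+\log|S|+3$.
\end{corollary}

\begin{proof}
The second claim is Proposition~\ref{prop:finite}(ii). For the first, take
a program with $k-6$ counters of range $N$. One is auxiliary, and the other
$k-7$ are stacks with initial value $1$. Pushing a bit $b$ replaces $v$ by
$2v+b$. If this overflows, the program undoes the partial push and moves on
to the next stack. Each stack takes at least $\lfloor\log N\rfloor-1$ bits.
At the end of the input, the program pops and prints all the bits. A push
or a pop takes $O(N)$ instructions. The whole run takes $O(kN\log N)$,
which is at most $N^c$ for some $c$ depending only on $k$. Now apply
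Theorem~\ref{thm:capacity}.
\end{proof}

\section{Snapshots replace comparison at low temperature}\label{sec:cold}

Under the snapshot interface, a controller learns about a session only from
its replies. It can refute that two sessions have the same behavior by
experiment, but it needs a rule for when to stop looking. A rarely sampled
token provides one.

A \emph{tempered} controller is a sampling controller with one more action,
$\act{rare}$, which returns $1$ with probability $\eta$ and $0$ otherwise.
A softmax readout at temperature $\tau$ provides both random actions. Two
equal logits give $\act{flip}$, and two logits that differ by $1$ give
$\eta=1/(1+e^{1/\tau})$. The controller computes a total function $f$
\emph{at low temperature} if, for each input $x$ and all sufficiently small
$\eta>0$, it halts with output $f(x)$ with probability at least $2/3$. Its
states and transitions are fixed. Only the required temperature may depend
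on the tool and on the input length.

\begin{theorem}[Zero--one law for black-box tools]\label{thm:cold}
Consider tempered controllers with the snapshot interface and a tool
$\tool$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\tool$ has finitely many behaviors, they decide exactly the
regular languages at low temperature.
\item Otherwise they compute every total computable function at low
temperature. Six sessions suffice, and the controller depends on $\tool$
only through $D$ and $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Without $\act{same}$, a controller acts identically with $\tool$ and with
$\overline\tool$. We may therefore assume that distinct states are
distinguishable.

\emph{Proof of (i).} Take finitely many prefixes from distinct
Myhill--Nerode classes, and a separating suffix for each pair. Choose one
$\eta$ that is small enough for all the resulting inputs. The proof of
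Proposition~\ref{prop:finite}(i) bounds the number of prefixes by $7^m$,
and $m$ does not depend on $\eta$. So the language is regular.

\emph{Proof of (ii).} Take the controller of Theorem~\ref{thm:main} with
$\eps=1/4$, and replace each $\act{same}(i,j)$ by the following loop. Copy
sessions $i$ and $j$ to two spare sessions. Send both copies the same
random word, generated as in a $\frac12$-walk. If their replies ever
differ, answer no. Otherwise execute $\act{rare}$, answer yes if it returns
$1$, and repeat if it returns $0$.

For equal states the loop answers yes almost surely. For distinct states
$p$ and $q$, a round finds a difference with some probability $h(p,q)>0$
that does not depend on $\eta$. The loop then errs with probability at most
$\eta/h(p,q)$.

Fix an input. The original controller halts with the right output with
probability at least $3/4$. Hence some finite set of its successful runs
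has total probability greater than $2/3$. Each of these runs contains
finitely many comparisons. As $\eta\to0$, the probability that the new
controller follows such a run tends to the original probability of that
run. Its success probability therefore exceeds $2/3$ for all small $\eta$.
\end{proof}

For example, snapshots turn the one-shot tool of \emph{any} nonregular
language into a general-purpose memory at low temperature. Without
snapshots this is impossible at every temperature, because the proof of
Proposition~\ref{prop:oneshot} does not depend on the bias of the random
bits.

\section{Greedy controllers: a classification and a separation}\label{sec:greedy}

We now return to deterministic controllers, the kind studied by
\citet{zubic2026tools}. For them, Turing completeness depends on whether
the tool lets them avoid periodic behavior.

\begin{theorem}[Greedy classification]\label{thm:greedy}
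Fix a tool, and fix either the snapshot interface or the full interface.
The following are equivalent for greedy controllers with finitely many
sessions:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item they are Turing complete;
\item one of them decides a nonregular language over a one-letter alphabet;
\item one of them, without reading input, prints an infinite sequence that
is not ultimately periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} Let $C$ decide a nonregular $L\subseteq\{a\}^*$ and
read its whole input before printing. Simulate $C$. Whenever it asks for a
symbol, copy its configuration to a second set of sessions. Give the copy
$\dashv$, run it to completion, and print its verdict. Then resume the
original with the symbol $a$. This prints the characteristic sequence of
$L$, which is not ultimately periodic.

\emph{(c) implies (a).} Let $C$ print $\alpha_0\alpha_1\cdots$. A
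\emph{cursor at $i$} is a copy of the configuration in which $C$ is about
to print $\alpha_i$. It occupies finitely many sessions and a finite part
of the control. A cursor can be read, advanced, copied, and returned to
position $0$.

For $i\ne j$, let $\lambda(i,j)$ be the length of the longest common prefix
of $\alpha_i\alpha_{i+1}\cdots$ and $\alpha_j\alpha_{j+1}\cdots$. It is
finite because $\alpha$ is not ultimately periodic. We represent the
counter value $n$ by any two cursors at distinct positions with
$\lambda=n$.

To obtain zero, start at positions $0$ and $1$ and advance both cursors
until they read different symbols. A counter is zero exactly when its
cursors read different symbols. Advancing both cursors decrements a
positive counter.

It remains to increment a counter of value $n$. By counting down a copy of
it, we can repeat an operation exactly $n$ times. Working on copies, we can
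therefore test whether any two cursors agree on their next $n+1$ symbols,
and likewise on their next $n+2$ symbols. Put
$W_i=\alpha_i\cdots\alpha_{i+n}$. We search for a repetition among the
$W_i$ in stages $j=0,1,\dots$, with the invariant that $W_0,\dots,W_j$ are
pairwise distinct. Stage $j$ keeps cursors at $j$ and $j+1$ and moves a
third cursor through $i=0,1,\dots$ as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=2.5em,itemsep=0pt]
\item If $W_i=W_{j+1}$, end the search.
\item Otherwise, if $W_i=W_j$, go to stage $j+1$.
\item Otherwise advance $i$.
\end{enumerate}
By the invariant, the test in (2) holds exactly when $i=j$. So $i$ never
exceeds $j$, and the invariant is preserved. There are finitely many words
of length $n+1$, so the search ends. At that point $i<j+1$ and
$\lambda(i,j+1)\ge n+1$. Advance these two cursors together as long as they
agree on their next $n+2$ symbols. Each step lowers $\lambda$ by one, and
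the process stops at $\lambda=n+1$.

A fixed number of cursors thus implements two counters, which gives (a).
\end{proof}

The two classifications take a simple form for groups. Let $G$ be a group
with a finite generating set $D$ that is closed under inverses. The
\emph{group tool} $\tool_G$ has states $G$ and initial state $1$. Command
$d$ replaces $g$ by $gd$ and reports whether $gd=1$. Recall that $G$ is a
\emph{torsion} group if all its elements have finite order.

\begin{lemma}[Torsion traps greedy controllers]\label{lem:torsion}
If $G$ is a torsion group, then a greedy controller that uses $\tool_G$
with the full interface and reads no input visits only finitely many
configurations.
\end{lemma}

The proof follows \citet{cook1980} and is given in
Appendix~\ref{app:torsion}.

\begin{theorem}[Sampling versus greedy decoding]\label{thm:groups}
Under the snapshot interface, and also under the full interface:
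\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item sampling controllers are Turing complete with $\tool_G$ if and only
if $G$ is infinite;
\item greedy controllers are Turing complete with $\tool_G$ if and only if
$G$ has an element of infinite order.
\end{enumerate}
\end{theorem}

\begin{proof}
A controller can test whether a session holds $1$ by sending $d$ and then
$d^{-1}$ and reading the second reply.

\emph{Proof of (i).} Finite groups are excluded by
Proposition~\ref{prop:finite}. Let $G$ be infinite. The proof of
Theorem~\ref{thm:main} uses $\act{same}$ in two ways. During initialization
it compares a state with $m_0=1$, which we can do directly. Afterwards it
only asks whether a fresh $\gamma$-walk from $1$ stops at a held state $q$.
Instead, copy $q$ to the scratch session, walk from there, and ask whether
the walk stops at $1$. Since $\dist(q,1)=|q|$, this event satisfies the
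same bounds~\eqref{eq:walk}, and the analysis is unchanged.

\emph{Proof of (ii).} If $g$ has infinite order, a session in state $g^n$
is a counter of value $n$, and two such sessions suffice. If $G$ is a
torsion group, Lemma~\ref{lem:torsion} shows that every input-free greedy
run halts or is ultimately periodic. Condition~(c) of
Theorem~\ref{thm:greedy} then fails.
\end{proof}

\begin{corollary}[Fair bits change what is computable]
There is a computable tool with which four-session sampling controllers
with snapshots are Turing complete, while no greedy controller, with any
number of sessions and the full interface, decides a nonregular unary
language.
\end{corollary}

\begin{proof}
The group of \citet{grigorchuk1980} is a finitely generated infinite
torsion group with a decidable word problem
\citep[Ch.~VIII]{delaharpe2000}. Apply Theorems~\ref{thm:groups}
and~\ref{thm:greedy}.
\end{proof}

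\section{Discussion and Conclusion}\label{sec:conclusion}

For a finite-precision model that samples and can compare a few sessions,
the memory available from a tool is determined by its number of states. A
tool with $N$ states provides $\log N$ bits per session, and a tool with
infinitely many provides Turing completeness. In this setting the two
regimes of \citet{zubic2026tools} are the only ones. The hypotheses cannot
simply be dropped. Without sampling, infinite torsion groups are not
universal, and without comparison or snapshots, one-shot tools are not.

One consequence is that restricting what the commands of a tool do does not
bound what an agent can compute with it. The controller of
Theorem~\ref{thm:main} sends random commands and discards every reply. A
bound must come from the number of reachable states, from the operations
allowed on sessions, from the decoding rule, or from time.

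Time is the main limitation of our results. The races wait for extremely
rare events, so the simulations are far from practical, and we do not
address learning. In Theorem~\ref{thm:cold} the temperature depends on the
input length. We do not know whether fair bits and snapshots alone suffice
for every tool with infinitely many behaviors. They do suffice for the
tools satisfying the conditions of Theorem~\ref{thm:greedy} and for all
infinite groups. We also do not know whether four sessions can be reduced
to three.

\appendix

\section{Greedy controllers on torsion groups}\label{app:torsion}

\paragraph{Intuition.}
Group the sessions into blocks according to which of them have recently met
or been copied from one another. During a long stretch in which the number
of blocks stays constant, the controller sees only bounded information, so
its actions become periodic. Torsion then forces a configuration to repeat.

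\begin{proof}[Proof of Lemma~\ref{lem:torsion}]
Add a session that always holds $1$. Replace $\act{restart}$ by a copy from
it, and replace the reply to each call by a comparison with it. Now only
$\act{same}$ returns information. Let $k$ be the number of sessions, and
let $g_i(t)$ be the state of session $i$ at time $t$. Suppose that the run
visits infinitely many configurations. Since it is deterministic, it never
repeats one.

\emph{Blocks.} For $s\le t$, define a graph $H(s,t)$ whose vertices are the
pairs $(i,\tau)$ of a session $i$ and a time $s\le\tau\le t$. For
$s\le\tau<t$, add the following edges.
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item Join $(j,\tau+1)$ to $(i,\tau)$ if step $\tau$ is $\act{copy}(i,j)$.
Join every other vertex $(j',\tau+1)$ to $(j',\tau)$.
\item Join $(i,\tau)$ to $(j,\tau)$ if step $\tau$ is $\act{same}(i,j)$ and
the answer is yes.
\end{itemize}
Let $\Pi(s,t)$ be the partition of the sessions in which $i$ and $j$ share
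a block when $(i,t)$ and $(j,t)$ are connected. Let $b(s,t)$ be its number
of blocks. We use three facts.
\begin{enumerate}[label=(\arabic*),leftmargin=2.5em]
\item If $s\le s'\le t$, then $\Pi(s',t)$ refines $\Pi(s,t)$, because
$H(s',t)$ is a subgraph of $H(s,t)$.
\item We have $b(s,t+1)\le b(s,t)$, because each vertex at time $t+1$ is
joined to one at time $t$. The inequality is strict if step $t$ is a
successful comparison between different blocks.
\item If $i$ and $j$ share a block of $\Pi(s,t)$, then $g_i(t)^{-1}g_j(t)$
has word length at most $k(t-s+1)$. Indeed, the graph has that many
vertices, and along an edge the group element is multiplied on the right by
at most one generator.
\end{enumerate}

\emph{A long stable stretch.} Let $b$ be the least integer for which there
is an $n$ with $b(s,s+n)\le b$ for all $s$. Fix such an $n$. By minimality,
for every $L\ge n$ there is an $s$ with $b(s,s+L)\ge b$. By~(2), we then
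have $b(s,t)=b$ for all $t\in[s+n,s+L]$. For these $t$, the partition
$\Pi(t-n,t)$ refines $\Pi(s,t)$ by~(1) and has at most $b$ blocks, so the
two are equal. By~(3), sessions in one block of $\Pi(s,t)$ are within
distance $k(n+1)$ of each other.

\emph{The actions become periodic.} The \emph{shape} at such a time $t$
consists of the controller state, the partition $\Pi(s,t)$, and the
elements $g_i(t)^{-1}g_j(t)$ for $i,j$ in a common block. The number of
possible shapes is at most some $F$ that is independent of $s$ and $L$. For
$t<s+L$, a comparison within a block is decided by the shape, and a
comparison between blocks answers no by~(2). A call leaves the partition
unchanged, and a copy moves its target into the block of its source. In
both cases the new relative positions follow from the old ones. So each
shape determines the action and the next shape. From some time
$t_0\le s+n+F$ until time $s+L$, the controller states and actions
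therefore repeat with a period of at most $F$.

\emph{A configuration repeats.} One period transforms the session states by
a map $\Phi:G^k\to G^k$ of the form
\[
\Phi(g)_i=g_{\varphi(i)}w_i,
\]
where $\varphi$ maps sessions to sessions and each $w_i$ has length at most
$F$. Choose $e\ge1$ such that $\psi=\varphi^e$ is idempotent, and write
$\Phi^e(g)_i=g_{\psi(i)}v_i$. By induction,
\[
\Phi^{em}(g)_i=g_{\psi(i)}\,v_{\psi(i)}^{\,m-1}\,v_i
\qquad(m\ge1).
\]
All the $v_j$ have finite order, so two distinct powers of $\Phi$ coincide.
There are finitely many possible maps $\Phi$, so these powers can be taken
to be at most some $E$ that is independent of $s$ and $L$. For
$L>n+F+EF$, the run repeats a configuration before time $s+L$. This is a
contradiction.
\end{proof}

\end{document}
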